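# SECRECY CAPACITY REGION OF FULL-DUPLEX TWO-WAY RELAY NETWORKS WITHOUT DIRECT LINKS, TO WITHIN A CONSTANT GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider two users who exchange confidential messages through a trusted full-duplex multiantenna relay. An eavesdropper with a known channel overhears the relay, and there are no direct links among the users and the eavesdropper. Earlier work optimizes particular relaying schemes for this Gaussian network. We determine its secrecy capacity region, over all adaptive codes, to within $3L$ bits per direction, where each user has at most $L$ transmit and $L$ receive antennas. The gap holds for all channel matrices and powers, and for any number of antennas at the relay and the eavesdropper. The converse needs a sum-rate bound that is not a cut-set bound, which charges for the part of the relay signal that all three receivers hear. For linear finite-field networks of the same topology, the same arguments give the exact region. We also show that globally optimized amplify-and-forward relaying with artificial noise can lose a third of the sum secrecy capacity at high SNR.

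***Index Terms***— physical-layer security, full-duplex relay, secrecy capacity region, compute-and-forward

## 1. INTRODUCTION

A two-way relay is efficient because one broadcast serves both users. Full-duplex (FD) operation lets it listen while it broadcasts. The basic physical-layer security question is how much of this efficiency survives when the broadcast is overheard. Li and Han [1] approached it by fixing an amplify-and-forward (AF) relay with artificial noise (AN) [3] and computing a stationary point of the resulting sum secrecy rate. Li, Ma and Han [2] extended that design to rank-two beamforming and to an eavesdropper who also hears the users. These works give no converse, so they do not tell us how far the designs are from the best possible.

Without secrecy, the two-way relay channel is understood to within a constant gap [4, 5], and multiantenna lattice schemes are known to be optimal or nearly so at high SNR [6, 7]. With secrecy, He and Yener [8] treated a scalar *untrusted* relay and obtained a half-bit gap in the limit of large relay power. For an external eavesdropper, the broadcast hop has been studied on its own, with message side information [9, 10] or with preshared keys [11], and capacity is known for special classes of channels. Key generation through a relay over noiseless links is studied in [12]. To our knowledge, no constant-gap characterization was known for the network of [1], even with a single antenna at every node.

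In this work, we keep the topology of [1], allow multiple antennas everywhere, and place no restriction on the coding scheme. The contributions are these: 1) We characterize the secrecy capacity region to within $3L$ bits per direction for users with at most $L$ antennas, hence to within 3 bits for the model of [1] (Theorem 1). 2) We find the exact region of the linear finite-field network and the secure degrees-of-freedom region of the Gaussian one (Theorem 2). Both depend on a triple intersection of subspaces that the ranks of the stacked channel matrices do not determine. 3) We give networks in the model of [1] on which the global optimum of its design problem is asymptotically at most $2/3$ of the sum secrecy capacity (Proposition 4).

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

Alice, Bob and the relay transmit $\boldsymbol x_A,\boldsymbol x_B\in\mathbb C^L$ and $\boldsymbol x\in\mathbb C^N$. The relay, the users and the eavesdropper (Eve) receive

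$$
\begin{aligned}
\boldsymbol y_R(t)&=\boldsymbol F_A\boldsymbol x_A(t)+\boldsymbol F_B\boldsymbol x_B(t)+\boldsymbol n_R(t),\\
\boldsymbol y_k(t)&=\boldsymbol H_k\boldsymbol x(t)+\boldsymbol n_k(t),\qquad k\in\{A,B,E\}.
\end{aligned}\tag{1}
$$

Here $\boldsymbol y_A,\boldsymbol y_B\in\mathbb C^L$, and users with fewer antennas are padded with zero gains. The dimensions of $\boldsymbol x$, $\boldsymbol y_R$ and $\boldsymbol y_E$ are arbitrary. The noises are $\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$, independent across nodes and time. All matrices are fixed and known. Logarithms are to base 2.

As in [1], residual self-interference is modeled as independent Gaussian noise of fixed variance, which is absorbed in (1). If the relay must null its own signal spatially, (1) applies with the projected channel matrices.

Throughout, $i\in\{A,B\}$ denotes one user and $j$ the other. User $j$ holds a uniform message $m_i$ of rate $R_i$, intended for user $i$. The messages and the private randomness of the three nodes are mutually independent. Each input may depend on its sender's message, private randomness and past outputs. The powers, averaged over time and in expectation, are at most $P_A,P_B,P_R$.

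A pair $(R_A,R_B)$ is achievable if, as the blocklength $n$ grows, the error probability vanishes and so does the total variation distance between the law of $((m_A,m_B),\boldsymbol y_E^n)$ and the product of its two marginals. The secrecy capacity region $\mathcal C$ is the closure of the achievable set. Our converse uses only the weaker consequence $I(m_A,m_B;\boldsymbol y_E^n)=o(n)$.

The uplink capacity of user $i$ is

$$c_i=\max_{\boldsymbol S\succeq \boldsymbol 0,\ \mathrm{Tr}(\boldsymbol S)\le P_i}\log\det(\boldsymbol I+\boldsymbol F_i\boldsymbol S\boldsymbol F_i^H).$$

For $\boldsymbol K\succeq\boldsymbol 0$ and $k\in\{A,B,E\}$, put

$$
\begin{aligned}
C_k(\boldsymbol K)&=\log\det(\boldsymbol I+\boldsymbol H_k\boldsymbol K\boldsymbol H_k^H),\\
\boldsymbol D_k&=\boldsymbol K\boldsymbol H_k^H(\boldsymbol I+\boldsymbol H_k\boldsymbol K\boldsymbol H_k^H)^{-1},\qquad
\boldsymbol K_k=\boldsymbol K-\boldsymbol D_k\boldsymbol H_k\boldsymbol K .
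\end{aligned}
$$

When $\boldsymbol x\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol K)$, $\boldsymbol D_k$ is the MMSE filter of node $k$ and $\boldsymbol K_k$ is its error covariance.

**Claim 1** *(a) In the semidefinite order, $\boldsymbol K_k$ is the minimum over $\boldsymbol D$ of*

$$(\boldsymbol I-\boldsymbol D\boldsymbol H_k)\boldsymbol K(\boldsymbol I-\boldsymbol D\boldsymbol H_k)^H+\boldsymbol D\boldsymbol D^H,$$

*attained at $\boldsymbol D_k$. Hence $\boldsymbol 0\preceq\boldsymbol K_k\preceq\boldsymbol K$, and $\boldsymbol K_k$ is nondecreasing and concave in $\boldsymbol K$.*

*(b) $\boldsymbol H_k\boldsymbol K_k\boldsymbol H_k^H\preceq\boldsymbol I$.*

*(c) For a user $i$ and $s\ge1$, $C_i(s\boldsymbol K)\le C_i(\boldsymbol K)+L\log s$.*

Part (a) is the optimality of the MMSE filter. Part (b) follows from $\boldsymbol H_k\boldsymbol K_k\boldsymbol H_k^H=\boldsymbol I-(\boldsymbol I+\boldsymbol H_k\boldsymbol K\boldsymbol H_k^H)^{-1}$. Part (c) holds because the determinant is $L\times L$.

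By (b), a signal with covariance $\boldsymbol K_k$ arrives below the noise floor of node $k$. Define

$$d_i=C_i(\boldsymbol K),\qquad e_i=C_i(\boldsymbol K_E),\qquad g_i=C_i(\boldsymbol K_j+\boldsymbol K_E).$$

These measure what user $i$ can receive in total, hidden from Eve, and hidden from either Eve or the other user. Let $\mathcal P(\boldsymbol K)$ be the polygon of nonnegative pairs that satisfy, for $i=A,B$,

$$R_i\le\min\{c_j,d_i\},\tag{2a}$$

$$R_A+R_B\le c_i+e_i,\tag{2b}$$

$$R_A+R_B\le d_i+g_j+L\log5.\tag{2c}$$

Let $\mathcal O$ be the union of $\mathcal P(\boldsymbol K)$ over $\boldsymbol K\succeq\boldsymbol 0$ with $\mathrm{Tr}(\boldsymbol K)\le P_R$.

**Theorem 1** *For every network of the form* (1), *$\mathcal C\subseteq\mathcal O$. Conversely, if $(R_A,R_B)\in\mathcal O$, then*

$$\big([R_A-3L]^+,\,[R_B-3L]^+\big)\in\mathcal C .$$

**Remark 1** By Claim 1(a), $d_i$, $e_i$ and $g_i$ are concave in $\boldsymbol K$. Maximizing $R_A+R_B$ over $\mathcal O$ is therefore a convex problem. Its value is within $6L$ bits of the sum secrecy capacity.

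Sections 3 and 4 prove the two halves of Theorem 1.

## 3. AN AUXILIARY-EAVESDROPPER APPROACH TO THE OUTER BOUND

We track the dependence between the users' views, as in converses for key agreement [13], and we allow Eve's output to be degraded, as for intrinsic information [14]. Bound (2b) has the form known for wiretap channels with secure feedback [15]. The main work is in (2c), which does not involve the uplink at all.

Let $\mathcal A_t,\mathcal B_t,\mathcal R_t$ be the views of Alice, Bob and the relay after time $t$. A view consists of the node's message (if any), private randomness and outputs.

**Proposition 1** *Let $\boldsymbol v(t)$ be obtained from $\boldsymbol y_E(t)$ through any memoryless channel with fresh noise. Every reliable and secret code sequence satisfies, for $i=A,B$,*

$$n(R_A+R_B)\le\sum_{t=1}^n\big[I(\boldsymbol x_i;\boldsymbol y_R|\boldsymbol x_j)+I(\boldsymbol x;\boldsymbol y_i|\boldsymbol y_E)\big]+o(n),\tag{3}$$

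$$n(R_A+R_B)\le\sum_{t=1}^n\big[I(\boldsymbol x;\boldsymbol y_i,\boldsymbol v)+I(\boldsymbol x;\boldsymbol y_j|\boldsymbol v)\big]+o(n),\tag{4}$$

*where each summand is evaluated at time $t$.*

*Proof.* At the end, each user knows both messages with high probability. Secrecy, data processing and Fano's inequality give

$$n(R_A+R_B)\le H(m_A,m_B|\boldsymbol v^n)+o(n)\le I(\mathcal A_n;\mathcal B_n|\boldsymbol v^n)+o(n).\tag{5}$$

Write $\mathcal A=\mathcal A_{t-1}$ and $\mathcal B=\mathcal B_{t-1}$. The chain rule gives

$$
\begin{aligned}
I(\mathcal A_t;\mathcal B_t|\boldsymbol v^t)\le{}& I(\mathcal A;\mathcal B|\boldsymbol v^{t-1})+I(\mathcal A;\boldsymbol v|\mathcal B,\boldsymbol v^{t-1})\\
&+I(\boldsymbol y_A;\mathcal B|\mathcal A,\boldsymbol v^t)+I(\mathcal A,\boldsymbol y_A;\boldsymbol y_B|\mathcal B,\boldsymbol v^t).
\end{aligned}
$$

Given $\boldsymbol x$, the outputs $\boldsymbol v,\boldsymbol y_A,\boldsymbol y_B$ are independent of each other and of the past. So the last three terms are at most $I(\boldsymbol x;\boldsymbol v)$, $I(\boldsymbol x;\boldsymbol y_A|\boldsymbol v)$ and $I(\boldsymbol x;\boldsymbol y_B|\boldsymbol v)$. The initial views are independent, so summing over $t$ proves (4).

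For (3) with $i=A$, take $\boldsymbol v=\boldsymbol y_E$ in (5) and enlarge $\mathcal B_t$ to $\mathcal D_t=(\mathcal B_t,\mathcal R_t)$. With $\mathcal D=\mathcal D_{t-1}$,

$$
\begin{aligned}
I(\mathcal A_t;\mathcal D_t|\boldsymbol y_E^t)={}&I(\mathcal A;\mathcal D,\boldsymbol y_B|\boldsymbol y_E^t)+I(\boldsymbol y_A;\mathcal D,\boldsymbol y_B|\mathcal A,\boldsymbol y_E^t)\\
&+I(\mathcal A,\boldsymbol y_A;\boldsymbol y_R|\mathcal D,\boldsymbol y_B,\boldsymbol y_E^t).
\end{aligned}
$$

Both $\boldsymbol x$ and $\boldsymbol x_B$ are functions of $\mathcal D$. Hence the first term is at most

$$I(\mathcal A;\mathcal D,\boldsymbol y_B,\boldsymbol y_E|\boldsymbol y_E^{t-1})=I(\mathcal A;\mathcal D|\boldsymbol y_E^{t-1}).$$

The second is at most $I(\boldsymbol x;\boldsymbol y_A|\boldsymbol y_E)$, and the third is at most $I(\boldsymbol x_A;\boldsymbol y_R|\boldsymbol x_B)$. Sum over $t$. The case $i=B$ is symmetric. ∎

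Now fix a code and let $\boldsymbol K=\frac1n\sum_t\mathbb E\{\boldsymbol x(t)\boldsymbol x(t)^H\}$. Suppose that $\boldsymbol v$ is a linear function of $\boldsymbol x$ plus nondegenerate Gaussian noise. Then the time average of each downlink term in (3) and (4) is at most its value for $\boldsymbol x\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol K)$. To see this, bound each output entropy by that of the linear MMSE error, with the filter designed for $\boldsymbol K$. Then use the Gaussian maximum-entropy property and the concavity of $\log\det$. Likewise, the average uplink term is at most $c_i$.

Thus (3) gives (2b), and the ordinary cut-set bound [16, Ch. 18] gives (2a), both up to $o(1)$.

For (2c), we need a $\boldsymbol v$ that tells user $i$ almost nothing new, yet reveals what user $i$ and Eve both hear. We obtain it by adding *fictitious* AN that lies below the noise floor of user $i$:

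$$\boldsymbol v=\boldsymbol\Pi(\boldsymbol y_E+\boldsymbol H_E\boldsymbol\xi),\qquad \boldsymbol\xi\sim\mathcal{CN}(\boldsymbol 0,\tfrac23\boldsymbol K_i).$$

The rows of $\boldsymbol\Pi$ are an orthonormal basis of the row space of $\boldsymbol H_j\boldsymbol D_E$, so there are at most $L$ of them. Let $\boldsymbol x$ be Gaussian and put $\boldsymbol T=\boldsymbol\Pi\boldsymbol H_E\boldsymbol K_i\boldsymbol H_E^H\boldsymbol\Pi^H$. Then

$$I(\boldsymbol x;\boldsymbol y_i,\boldsymbol v)=d_i+\log\frac{\det(\boldsymbol I+\frac53\boldsymbol T)}{\det(\boldsymbol I+\frac23\boldsymbol T)}\le d_i+L\log\tfrac52.\tag{6}$$

Next put $\boldsymbol\Gamma=\boldsymbol I-\boldsymbol D_E\boldsymbol H_E$. Claim 1(a) gives $\boldsymbol\Gamma\boldsymbol K_i\boldsymbol\Gamma^H\preceq\boldsymbol\Gamma\boldsymbol K\boldsymbol\Gamma^H\preceq\boldsymbol K_E$. By the inequality $\|\boldsymbol a-\boldsymbol b\|^2\le3\|\boldsymbol a\|^2+\frac32\|\boldsymbol b\|^2$, the error $\boldsymbol x-\boldsymbol D_E(\boldsymbol y_E+\boldsymbol H_E\boldsymbol\xi)$ has covariance

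$$\boldsymbol K_E+\tfrac23(\boldsymbol I-\boldsymbol\Gamma)\boldsymbol K_i(\boldsymbol I-\boldsymbol\Gamma)^H\preceq\boldsymbol K_E+2\boldsymbol K_i+\boldsymbol\Gamma\boldsymbol K_i\boldsymbol\Gamma^H\preceq2(\boldsymbol K_i+\boldsymbol K_E).$$

Since $\boldsymbol H_j\boldsymbol D_E(\boldsymbol y_E+\boldsymbol H_E\boldsymbol\xi)$ is a function of $\boldsymbol v$,

$$I(\boldsymbol x;\boldsymbol y_j|\boldsymbol v)\le C_j(2\boldsymbol K_i+2\boldsymbol K_E)\le g_j+L.\tag{7}$$

Substituting (6) and (7) in (4) gives (2c) up to $o(1)$. The $o(1)$ terms do not depend on the choice of $\boldsymbol v$. The matrices $\boldsymbol K$ lie in a compact set, and the bounds (2) are continuous in $\boldsymbol K$. Passing to a convergent subsequence proves $\mathcal C\subseteq\mathcal O$.

## 4. A LAYERED RELAYING APPROACH TO THE INNER BOUND

Each user supplies a one-time pad for the part of its *incoming* data that the relay cannot hide from Eve. The uplink itself adds pad to data, an idea known as encryption over the channel [17]. The relay then broadcasts four layers. Three of them lie below the noise floor of an unintended receiver, in the spirit of [18].

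We use two standard facts about a uniformly random matrix $\boldsymbol\Psi$ over $\mathbb F_p$ with $k$ rows; see, e.g., [19]. Let $U$ be a random vector over $\mathbb F_p$ and $W$ be side information, both indexed by $n$, and let $\delta>0$.

- **(H1), leftover hashing.** Suppose that $P(U|W)\le2^{-nh}$ with probability tending to one and $k\log p\le n(h-\delta)$. Then $\boldsymbol\Psi U$ is uniform and independent of $W$, up to vanishing expected total variation.
- **(H2), Slepian–Wolf decoding.** Suppose that $P(U|W)\ge2^{-nh}$ with probability tending to one and $k\log p\ge n(h+\delta)$. Then $U$ can be recovered from $(\boldsymbol\Psi U,W)$ with vanishing expected error probability.

### 4.1. Computing a Sum over the Multiantenna Uplink

Write $\boldsymbol w_A\oplus\boldsymbol w_B$ for the sum of two vectors over $\mathbb F_p$, with zeros appended to the shorter one. Put $\bar c_i=[c_i-L]^+$.

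**Proposition 2** *For every $\epsilon\in(0,1)$ there is a prime $p$ with the following property. Suppose that the users hold independent uniform vectors $\boldsymbol w_i\in\mathbb F_p^{k_i}$, where $k_i\log p\le n(1-\epsilon)\bar c_i$. Then the relay can recover $\boldsymbol w_A\oplus\boldsymbol w_B$ from $n$ uplink uses, with error probability tending to zero.*

This is a compute-and-forward statement [20]. The rate expression below is of the type found in [21, 22], and the encoder follows the random-binning method of [23]. What we need in addition is a choice of variables that loses at most $L$ bits for every pair $\boldsymbol F_A,\boldsymbol F_B$.

*Proof.* Assume $c_A\ge c_B$. Also assume $c_A>L$, since otherwise there is nothing to send.

*Step 1: Gaussian variables.* For a vector in $\mathbb C^L$, let $\bar h$ denote differential entropy minus $L\log\pi e$. For a Gaussian vector this is the log-determinant of its covariance.

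Let $\boldsymbol S_i$ attain $c_i$, and let $\boldsymbol x_i=\boldsymbol S_i^{1/2}\boldsymbol s_i$ with independent $\boldsymbol s_i\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$. Put $\boldsymbol G_i=\boldsymbol F_i\boldsymbol S_i^{1/2}$ and $\boldsymbol\Phi_i=\boldsymbol I+\boldsymbol G_i^H\boldsymbol G_i$. Take a singular value decomposition

$$\boldsymbol\Phi_A^{-1/2}\boldsymbol G_A^H\boldsymbol G_B\boldsymbol\Phi_B^{-1/2}=\boldsymbol O_A\,\mathrm{Diag}(\rho_1,\dots,\rho_L)\,\boldsymbol O_B^H,\qquad0\le\rho_l<1,$$

and set $\boldsymbol u_i=\boldsymbol O_i^H\boldsymbol\Phi_i^{1/2}\boldsymbol s_i$. Then $\bar h(\boldsymbol u_i)=c_i$. Given $\boldsymbol y_R$, the pairs $(u_{A,l},u_{B,l})$ are independent, with inverse covariance $\left[\begin{smallmatrix}1&\rho_l\\ \rho_l&1\end{smallmatrix}\right]$. In particular,

$$c_i\ge\bar h(\boldsymbol u_i|\boldsymbol y_R)=-\sum_l\log(1-\rho_l^2).\tag{8}$$

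For $\theta\in[0,1)$, define

$$\kappa_l=1-\theta(1-\rho_l^2),\qquad \tilde u_l=u_{A,l}/\sqrt{\kappa_l},\qquad \tau_l=\sqrt{1-\kappa_l}\,\tilde u_l+\nu_l,$$

where $\boldsymbol\nu\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$ is Alice's private randomness. Given $(\boldsymbol y_R,\boldsymbol\tau)$, the pairs $(\tilde u_l,u_{B,l})$ are independent, with inverse covariance $\left[\begin{smallmatrix}1&\sigma_l\\ \sigma_l&1\end{smallmatrix}\right]$, where $\sigma_l=\rho_l\sqrt{\kappa_l}\ge\rho_l^2$.

The function $\psi(\theta)=\bar h(\tilde{\boldsymbol u}|\boldsymbol\tau)$ is continuous, and $\psi(0)=c_A$. For $\theta>0$, (8) gives

$$\psi(\theta)\le-\sum_l\log(1-\kappa_l)\le c_B-L\log\theta .$$

So for any $\delta>0$ we can choose $\theta$ with $c_B\le\psi(\theta)\le c_B+\delta$. If $c_A=c_B$, take $\theta=0$; then $\boldsymbol\tau$ is independent noise and is dropped below. Otherwise take $\theta>0$, so that $I(\boldsymbol\tau;\boldsymbol y_R)>0$. Define

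$$
\begin{aligned}
\beta&=\min\{\bar h(\tilde{\boldsymbol u}|\boldsymbol\tau),\bar h(\boldsymbol u_B)\}-\bar h(\tilde{\boldsymbol u}+\boldsymbol u_B|\boldsymbol y_R,\boldsymbol\tau)=c_B-\sum_l\log\frac2{1+\sigma_l},\\
\alpha&=I(\boldsymbol\tau;\boldsymbol y_R)=I(\tilde{\boldsymbol u};\boldsymbol y_R)-I(\tilde{\boldsymbol u};\boldsymbol y_R|\boldsymbol\tau)=c_A-\psi(\theta)-\sum_l\log\frac{1-\sigma_l^2}{1-\rho_l^2}.
\end{aligned}
$$

Since $\sigma_l\ge\rho_l^2$,

$$\beta\ge c_B-L,\qquad\alpha+\beta\ge c_A-\delta-\sum_l\log\frac{2(1-\sigma_l)}{1-\rho_l^2}\ge c_A-L-\delta.\tag{9}$$

*Step 2: quantization.* Round the real and imaginary parts of $\tilde{\boldsymbol u}/\eta$, $\boldsymbol u_B/\eta$ and $\boldsymbol\tau/\eta$ down to integers. Call the results $U_A,U_B,T\in\mathbb Z^{2L}$. Then

$$H(U_A|T)\ge h(\tilde{\boldsymbol u}|\boldsymbol\tau)-2L\log\eta,\qquad H(U_B)\ge h(\boldsymbol u_B)-2L\log\eta .$$

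Add to $U_A+U_B$ an independent vector uniform on the unit cube, and multiply by $\eta$. The result is within $O(\eta)$ of $\tilde{\boldsymbol u}+\boldsymbol u_B$. Estimate it with the MMSE filter of $\tilde{\boldsymbol u}+\boldsymbol u_B$, using $\eta T$ in place of $\boldsymbol\tau$. The maximum-entropy bound then gives, as $\eta\to0$,

$$H(U_A+U_B|\boldsymbol y_R,T)\le h(\tilde{\boldsymbol u}+\boldsymbol u_B|\boldsymbol y_R,\boldsymbol\tau)-2L\log\eta+o(1).$$

Also $I(T;\boldsymbol y_R)\to\alpha$. Fix a small $\eta$ and reduce the three variables modulo a prime $p$. Their entropies are finite, so all these quantities change by $o(1)$ as $p\to\infty$. We thus have variables over $\mathbb F_p$ with

$$I(T;\boldsymbol y_R)\ge\alpha-\delta,\qquad \min\{H(U_A|T),H(U_B)\}-H(U_A+U_B|\boldsymbol y_R,T)\ge\beta-\delta .$$

*Step 3: the code.* Take $n$ i.i.d. copies of all variables. The rate of a set of $k$ rows means $(k\log p)/n$. Draw independent uniform matrices $\boldsymbol\Psi_1$ and $\boldsymbol\Psi_0$ of rates

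$$H(T)-\delta\qquad\text{and}\qquad\min\{H(U_A|T),H(U_B)\}-\delta .$$

In them, mark *check rows* of rates $H(T|\boldsymbol y_R)+\delta$ and $H(U_A+U_B|\boldsymbol y_R,T)+\delta$. The remaining *free rows* have rates at least $\alpha-3\delta$ and $\beta-3\delta$. The slack $\delta$ in Steps 2 and 3 may be decreased after $\theta$ is fixed. Omit $\boldsymbol\Psi_1$ if $\boldsymbol\tau$ was dropped. Omit $\boldsymbol\Psi_0$ if $\beta\le0$, in which case $\bar c_B=0$.

By (H1), Alice's hash $(\boldsymbol\Psi_0U_A^n,\boldsymbol\Psi_1T^n)$ and Bob's hash $\boldsymbol\Psi_0U_B^n$ are asymptotically uniform. They are independent given the matrices. By (H2) and linearity, $\boldsymbol y_R^n$ and the check entries determine first $T^n$ and then $U_A^n+U_B^n$, with vanishing error probability. Hence they determine $\boldsymbol\Psi_1T^n$ and $\boldsymbol\Psi_0U_A^n+\boldsymbol\Psi_0U_B^n$.

To encode, user $i$ writes $\boldsymbol w_i$ into its free positions, those of $\boldsymbol\Psi_0$ first, and puts zeros elsewhere. By (9) there is enough room when $\delta$ is small. The user adds a public uniform offset and draws $\boldsymbol x_i^n$ from its conditional law given that hash value.

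The resulting joint law is within $o(1)$ of the i.i.d. one in total variation. The relay reads the check entries from the offsets, decodes as above, and subtracts the offsets to obtain $\boldsymbol w_A\oplus\boldsymbol w_B$.

To meet the power constraints, run the construction with slightly smaller powers and send zero whenever a block exceeds its budget. This event has vanishing probability. Finally, fix good matrices and offsets. ∎

### 4.2. A Four-Layer Downlink with Key Recycling

Let $\boldsymbol Q_0,\boldsymbol Q_A,\boldsymbol Q_B,\boldsymbol Q_S\succeq\boldsymbol 0$ have a sum $\boldsymbol Q$ with $\mathrm{Tr}(\boldsymbol Q)\le P_R$. They are the covariances of a common layer, one private layer for each user, and a secret layer. Define $\lambda=C_E(\boldsymbol Q_S)$ and

$$
\begin{aligned}
e_i'&=C_i(\boldsymbol Q_j+\boldsymbol Q_S)-C_i(\boldsymbol Q_j),\\
g_i'&=C_i(\boldsymbol Q_j+\boldsymbol Q_S+\boldsymbol Q_i)-C_i(\boldsymbol Q_j),\\
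d_i'&=C_i(\boldsymbol Q)-C_i(\boldsymbol Q_j).
\end{aligned}
$$

**Proposition 3** *Let $r_A,r_B\ge0$. Suppose that, for both users $i$,*

$$r_j\le\bar c_i,\qquad r_A+r_B\le\bar c_i+e_i',\tag{10}$$

*and that, for each user $i$ with $r_i>0$,*

$$r_i\le d_i',\qquad r_A+r_B\le d_i'+g_j'.\tag{11}$$

*Then $\mathcal C$ contains every pair with $0\le R_i\le r_i$ and $R_A+R_B\le r_A+r_B-\lambda$.*

*Proof.* We first build a *round*, consisting of one uplink block and one downlink block. In a round, user $j$ delivers uniform data $J_i$ of rate $r_i$ to user $i$. Split $J_i$ into three parts $J_i^s,J_i^p,J_i^c$, of rates

$$\min\{r_i,e_i'\},\qquad\min\{r_i,g_i'\}-\min\{r_i,e_i'\},\qquad[r_i-g_i']^+ .$$

Multiply all these rates by $1-\epsilon$. This makes every rate condition below strict, unless the rate in it is zero, in which case there is nothing to decode. Then shrink the covariances slightly, so that the power constraint is strict as well. We suppress both adjustments in the notation and remove them at the end.

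*Uplink.* User $i$ draws a uniform pad $\pi_i$ of the same length as $(J_i^p,J_i^c)$. The users send

$$\boldsymbol w_A=\big(\pi_A,\ (J_B^p,J_B^c),\ J_B^s\big),\qquad\boldsymbol w_B=\big((J_A^p,J_A^c),\ \pi_B,\ J_A^s\big).$$

The rate of $\boldsymbol w_i$ is $r_j+[r_i-e_i']^+$, which is at most $\bar c_i$ by (10). By Proposition 2, the relay obtains

$$(\Theta_i^p,\Theta_i^c)=(J_i^p,J_i^c)+\pi_i\quad(i=A,B),\qquad J^s=J_A^s\oplus J_B^s .$$

The collection $\Theta$ of all four ciphertexts is uniform and independent of $J=(J_A,J_B)$.

*Downlink.* Put $\Theta^c=(\Theta_A^c,\Theta_B^c)$. The relay transmits

$$\boldsymbol x^n=\boldsymbol z_0^n(\Theta^c)+\boldsymbol z_A^n(\Theta^c,\Theta_A^p)+\boldsymbol z_B^n(\Theta^c,\Theta_B^p)+\boldsymbol z_S^n(\Theta^c,J^s).$$

All codewords are drawn independently, with i.i.d. Gaussian entries of the corresponding covariance. A block that exceeds the power budget is replaced by zero. This event and an uplink error both have vanishing probability, so we may analyze the system without them.

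A user $i$ with $r_i>0$ treats $\boldsymbol z_j^n$ as noise. It knows $J_j^s$, so it faces only $2^{n\min\{r_i,e_i'\}}$ candidates for $J^s$. It decodes in three steps, each justified by the packing lemma [16].

1. It finds the unique $\Theta^c$ for which some candidate triple $(\boldsymbol z_0^n,\boldsymbol z_i^n,\boldsymbol z_S^n)$ is jointly typical with $\boldsymbol y_i^n$. Triples with a wrong $\Theta^c$ are independent of $\boldsymbol y_i^n$. Their total rate is $r_i+[r_j-g_j']^+$, which is at most $d_i'$ by (11).
2. It subtracts $\boldsymbol z_0^n$ and decodes $\Theta_i^p$, treating $\boldsymbol z_S^n$ as noise too. The rate is at most $g_i'-e_i'=I(\boldsymbol z_i;\boldsymbol y_i|\boldsymbol z_0)$.
3. It subtracts $\boldsymbol z_i^n$ and decodes $J^s$. The candidates have rate at most $e_i'=I(\boldsymbol z_S;\boldsymbol y_i|\boldsymbol z_0,\boldsymbol z_i)$.

Removing $\pi_i$ and $J_j^s$ yields $J_i$. Both users now know $J$.

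*Key extraction.* Give $\Theta$ to Eve. Her observation then reduces to $\tilde{\boldsymbol y}^n=\boldsymbol H_E\boldsymbol z_S^n+\boldsymbol n_E^n$. Let $f$ denote its conditional densities for a given codebook, and let $f_0$ be the i.i.d. $\mathcal{CN}(\boldsymbol 0,\boldsymbol I+\boldsymbol H_E\boldsymbol Q_S\boldsymbol H_E^H)$ density. Over the random codebook, the law of large numbers gives

$$\frac1n\log\frac{f(\tilde{\boldsymbol y}^n|J,\Theta)}{f_0(\tilde{\boldsymbol y}^n)}\to\lambda\quad\text{in probability}.$$

Fix codebooks for which this convergence holds and the decoding and power errors vanish. The event $f(\tilde{\boldsymbol y}^n|\Theta)<2^{-n\delta}f_0(\tilde{\boldsymbol y}^n)$ has probability at most $2^{-n\delta}$. Since $J$ is independent of $\Theta$, Bayes' rule gives

$$P(J|\tilde{\boldsymbol y}^n,\Theta)\le2^{-n(r_A+r_B-\lambda-2\delta)}$$

with probability tending to one. By (H1), the users can hash $J$ to a common key of any rate below $r_A+r_B-\lambda$. Up to $o(1)$ in total variation, the key is uniform and independent of Eve's observation.

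*Chaining.* Run $k$ rounds, the first with dummy data. In each later round, split the previous key into two disjoint pads of rates just below $R_A$ and $R_B$. User $j$ forms $J_i$ by encrypting a new message block with its pad and appending fresh uniform symbols.

If the previous key were ideal, the new $J$ would be uniform and independent of all messages and of Eve's earlier observations. The one-round analysis would then apply again. By induction, for fixed $k$, the error probability and the secrecy distance are both $o(1)$.

Since the nodes are full-duplex, two independent chains can be interleaved, one using the uplink while the other uses the downlink. They carry $2(k-1)$ message blocks in $2k+1$ channel blocks. Letting $n\to\infty$, then $k\to\infty$ and $\epsilon\to0$, completes the proof. ∎

### 4.3. The Gap

Let $(R_A,R_B)\in\mathcal P(\boldsymbol K)$ with $\mathrm{Tr}(\boldsymbol K)\le P_R$. Put $\gamma=L\log\frac54<L/3$, so that $L\log5=2L+\gamma$. If both rates are at most $3L$, there is nothing to prove.

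*Both rates exceed $3L$.* Let $\boldsymbol\Pi_0$ be the orthogonal projector onto the column space of $\boldsymbol K_E^{1/2}[\boldsymbol H_A^H,\boldsymbol H_B^H]$, and put $\tilde{\boldsymbol K}=\boldsymbol K_E^{1/2}\boldsymbol\Pi_0\boldsymbol K_E^{1/2}$. Then $\tilde{\boldsymbol K}\preceq\boldsymbol K_E$, its rank is at most $2L$, and $\boldsymbol H_i\tilde{\boldsymbol K}\boldsymbol H_i^H=\boldsymbol H_i\boldsymbol K_E\boldsymbol H_i^H$ for both users. Choose

$$\boldsymbol Q_A=\tfrac14\boldsymbol K_B,\quad\boldsymbol Q_B=\tfrac14\boldsymbol K_A,\quad\boldsymbol Q_S=\tfrac14\tilde{\boldsymbol K},\quad\boldsymbol Q_0=\boldsymbol K-\boldsymbol Q_A-\boldsymbol Q_B-\boldsymbol Q_S\succeq\boldsymbol 0 .$$

Claim 1(b) and the rank bound give $C_i(\boldsymbol Q_j)\le\gamma$ and $\lambda\le2\gamma$. With Claim 1(c),

$$d_i'\ge d_i-\gamma,\qquad e_i'\ge e_i-2L-\gamma,\qquad g_i'\ge g_i-2L-\gamma .$$

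Take $r_i=R_i-3L+\gamma$. By (2a), $r_i\le\bar c_j$ and $r_i\le d_i'$. By (2b), and by (2c) together with $5\gamma\le2L$,

$$
\begin{aligned}
r_A+r_B&\le c_i+e_i-6L+2\gamma\le c_i+e_i-3L-\gamma\le\bar c_i+e_i',\\
r_A+r_B&\le d_i+g_j-4L+3\gamma\le d_i+g_j-2L-2\gamma\le d_i'+g_j' .
\end{aligned}
$$

Proposition 3 now gives $(R_A-3L,R_B-3L)\in\mathcal C$.

*Only one rate, say $R_B$, exceeds $3L$.* Build $\tilde{\boldsymbol K}$ from $\boldsymbol H_B$ alone, so that its rank is at most $L$. Choose $\boldsymbol Q_A=\boldsymbol Q_B=\boldsymbol 0$, $\boldsymbol Q_S=\tilde{\boldsymbol K}$ and $\boldsymbol Q_0=\boldsymbol K-\tilde{\boldsymbol K}$. Then $d_B'=d_B$, $e_B'=e_B$ and $\lambda\le L$. By (2a) and (2b), the rates $r_A=0$ and $r_B=R_B-2L$ satisfy (10), and they satisfy (11) for $i=B$. Hence $(0,R_B-3L)\in\mathcal C$. This completes the proof of Theorem 1. ∎

## 5. CONSEQUENCES AND CONCLUSIONS

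In the noiseless linear model the gap disappears. Put $\hat c_i=\mathrm{rank}(\boldsymbol F_i)$, $\hat d_i=\mathrm{rank}(\boldsymbol H_i)$ and $\hat e_i=\dim\boldsymbol H_i(\ker\boldsymbol H_E)$. Let $\omega$ be the dimension of the intersection of the row spaces of $\boldsymbol H_A$, $\boldsymbol H_B$ and $\boldsymbol H_E$. Let $\hat{\mathcal P}$ be the set of nonnegative pairs with

$$R_i\le\min\{\hat c_j,\hat d_i\}\ \ (i=A,B),\qquad R_A+R_B\le\min\{\hat c_A+\hat e_A,\ \hat c_B+\hat e_B,\ \hat d_A+\hat d_B-\omega\}.$$

**Theorem 2** *(a) For the network* (1) *over a finite field, without noise or power constraints, the secrecy capacity region in symbols per channel use is exactly $\hat{\mathcal P}$.*

*(b) For the Gaussian network* (1) *with any fixed matrices and $P_A=P_B=P_R=P\to\infty$, the region $\mathcal C/\log P$ converges to $\hat{\mathcal P}$.*

*Proof.* The annihilator of $\ker\boldsymbol H_j+\ker\boldsymbol H_E$ is the intersection of the row spaces of $\boldsymbol H_j$ and $\boldsymbol H_E$. Therefore, over any field,

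$$\dim\boldsymbol H_i(\ker\boldsymbol H_j+\ker\boldsymbol H_E)=\hat d_i-\omega.\tag{12}$$

(a) The proof of Proposition 1 applies unchanged. The cut-set bound and (3) give all constraints except the one involving $\omega$. For that one, let $\boldsymbol v$ list the values at $\boldsymbol x$ of a basis of the triple intersection. Then $\boldsymbol v$ is a linear function of each of the three outputs, and each summand of (4) is at most $\hat d_i+\hat d_j-\omega$.

For achievability, choose a basis of the intersection of the column spaces of $\boldsymbol F_A$ and $\boldsymbol F_B$, and extend it to a basis of each. Along the common vectors the relay sees sums of the users' symbols. Along the others it sees individual symbols. So it can compute $\boldsymbol w_A\oplus\boldsymbol w_B$ at rates $(\hat c_A,\hat c_B)$.

Now follow the proof of Proposition 3, drawing the entries of $\boldsymbol z_0^n$, $\boldsymbol z_i^n$ and $\boldsymbol z_S^n$ uniformly from the whole input space, $\ker\boldsymbol H_j$ and $\ker\boldsymbol H_E$, respectively. The mutual informations in that proof become $d_i'=\hat d_i$, $e_i'=\hat e_i$, $\lambda=0$ and, by (12), $g_i'=\hat d_i-\omega$. Every point of $\hat{\mathcal P}$ then satisfies (10) and (11), with $\hat c_i$ in place of $\bar c_i$.

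(b) For $\boldsymbol K=s\boldsymbol I$, the matrix $\boldsymbol K_k$ equals $s$ times the projector onto $\ker\boldsymbol H_k$, plus a bounded positive semidefinite matrix. For both $s=P$ and $s=P/N$, the quantities $c_i,d_i,e_i,g_i$ therefore equal $\hat c_i,\hat d_i,\hat e_i,\hat d_i-\omega$ times $\log P$, up to $O(1)$. Monotonicity in $\boldsymbol K$ gives $\mathcal P((P/N)\boldsymbol I)\subseteq\mathcal O\subseteq\mathcal P(P\boldsymbol I)$. Apply Theorem 1. ∎

**Remark 2** No formula in the ranks of the stacked channel matrices can describe the region. Let $N=3$ and $\hat c_A=\hat c_B=3$. Let Alice see $(x_1,x_2)$ and Bob see $(x_1,x_3)$. If Eve sees $(x_2,x_3)$, then $\omega=0$ and the sum secrecy capacity is 4. If she sees $(x_1,x_2+x_3)$, then $\omega=1$ and it is 3. In both networks, each downlink matrix has rank 2 and every stack of two or three has rank 3. The second network also shows that Theorem 1 fails, for every constant gap, if (2c) is omitted.

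We finally return to the design of [1]. There the relay sends $\boldsymbol W\boldsymbol y_R$ plus AN of covariance $\boldsymbol Q_{\rm AN}$. The objective is the sum of the two users' rates minus Eve's sum rate.

**Proposition 4** *Let $L=1$, $N=2$, $P_R=1$ and $\mu\ge2$. Let*

$$\boldsymbol H_A=[\mu,\ \sqrt\mu],\qquad\boldsymbol H_B=[\mu,\ -\sqrt\mu],\qquad\boldsymbol H_E=[\mu,\ 0],$$

*and take any uplink with $c_A,c_B\ge2\log\mu$. The sum secrecy capacity is at least $3\log\mu-8$. The objective of* [1, problem (2)] *is at most $\log(\mu^2+2\mu+2)$, for all feasible $\boldsymbol W$ and $\boldsymbol Q_{\rm AN}$ and all user powers.*

*Proof.* For $\boldsymbol K=\boldsymbol I/2$ we have $d_i\ge2\log\mu-1$ and $g_i\ge e_i\ge\log\mu-1$. So $R_A=R_B=\frac32\log\mu-1$ lies in $\mathcal O$, and Theorem 1 gives the first claim.

For an AF design, let $\boldsymbol K$ be the relay's transmit covariance. The total power and the noise power at node $k$ are

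$$a_k=1+\boldsymbol H_k\boldsymbol K\boldsymbol H_k^H,\qquad b_k=1+\boldsymbol H_k(\boldsymbol W\boldsymbol W^H+\boldsymbol Q_{\rm AN})\boldsymbol H_k^H .$$

User $i$'s rate is at most $\log(a_i/b_i)$, and Eve's term equals $\log(a_E/b_E)$. Since $\boldsymbol H_E=(\boldsymbol H_A+\boldsymbol H_B)/2$, convexity gives $b_E\le\max\{b_A,b_B\}\le b_Ab_B$. Also $a_A+a_B\le2(a_E+\mu)$. Hence the objective is at most

$$\log\frac{a_Aa_B}{a_E}\le\log\Big(a_E+2\mu+\frac{\mu^2}{a_E}\Big).$$

The expression in parentheses is convex in $a_E\in[1,1+\mu^2]$ and is at most $\mu^2+2\mu+2$ at both endpoints. ∎

To conclude, we have determined the secrecy capacity region of the FD two-way relay network without direct links to within $3L$ bits per direction, and exactly for its linear finite-field version. Besides the usual cuts, the exchange is limited by the signal space that both users and Eve share, which counts only once in the sum secrecy rate. Better optimization of the AF design in [1] cannot close the gap to this limit in general. We do not claim that the constant 3 is optimal. The case in which Eve also hears the users, as in [2], is not covered by these results.
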